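# Randomized, quantum and parallel lower bounds for monotone constraint satisfaction with oracle constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Woeginger (Oper. Res. Lett. 30 (2002) 9) solves a monotone constraint satisfaction problem by checking its $m$ constraints at most $d$ times, where $d$ is the total size of the domains. We ask how far this can be improved if the constraints are oracles. We consider $n\ge 8$ variables, a common domain of size $N\ge2$, and $m\ge n$ constraints.

We prove that (1) randomized algorithms need $\Omega(dm)$ constraint evaluations; (2) if $N\le n/\log m$, then quantum algorithms need $\Omega(d\sqrt m)$ evaluations, and $\Omega(d)$ steps even if one step evaluates all constraints. These bounds are optimal up to constant factors. Moreover, (3) with polynomially many (and at least $dm$) evaluations per round and unrestricted computation between rounds, the optimal number of rounds is $\min\{d,n^2\}$ up to factors polylogarithmic in $dm$. As an application, computing the least fixed point of a monotone map on $\{0,\dots,N\}^n$ admits no asymptotic quantum query speed-up if $N\le n/\log n$.

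*Keywords:* Constraint satisfaction; Feasibility checking; Lower bound; Quantum query complexity; Parallel algorithm; Least fixed point

## 1. Introduction

We study the monotone constraint satisfaction problem (MON-CSP) of Woeginger [17] over a common domain. An instance is described by

- variables $x_1,\dots,x_n$ that range over $D=\{0,\dots,N-1\}$;
- $m$ constraints, where constraint $c$ has a *target* $i(c)\in\{1,\dots,n\}$ and requires $f_c(x)\le x_{i(c)}$;
- oracles for the functions $f_c:D^n\to D\cup\{-\infty,+\infty\}$, which are monotone with respect to the coordinatewise order.

The question is whether some $x\in D^n$ satisfies all constraints. This is type (P1) in [17]; our results transfer to type (P2) by reversing the order. We put $d=nN$.

Woeginger's algorithm starts at $x=0$ and repeatedly increments the target of a violated constraint. It stops when $x$ is feasible or a variable leaves $D$. Hence it checks the $m$ constraints at most $d$ times.

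A *query* evaluates one function $f_c$ at one point. The targets are known, and all other computation is free. Randomized and quantum algorithms must be correct with probability at least $2/3$ on every instance, and we measure their worst-case cost. A *$p$-parallel* algorithm works in rounds of $p$ simultaneous queries; see [11] for the quantum version, which includes the classical one. We write $\log$ for the binary logarithm. All constants hidden in our bounds are absolute.

**Theorem 1** (Lower bounds). *Let $n\ge8$, $N\ge2$ and $m\ge n$. For $p\ge1$ put $M_p=\min\{N,\lceil n/\log(pm)\rceil\}$. Then the following holds for MON-CSP.*

(L1) *Every randomized algorithm needs $\Omega(dm)$ queries.*

(L2) *For $p\le m$, every $p$-parallel quantum algorithm needs $\Omega(nM_p\sqrt{m/p})$ rounds.*

(L3) *For $p\ge m$, every $p$-parallel quantum algorithm needs $\Omega(nM_p/\log(2p/m))$ rounds.*

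(L4) *Every quantum algorithm needs $\Omega(n\sqrt{NM_1m})$ queries.*

**Theorem 2** (Upper bounds). *For $N\ge2$, MON-CSP can be solved*

(U1) *by a $p$-parallel quantum algorithm in $O(d\sqrt{m/p})$ rounds, for every $p\le m$;*

(U2) *by a deterministic $dm$-parallel algorithm in $\lceil n^2\ln N\rceil$ rounds.*

If $N\le n/\log m$ and $p\le m$, then $M_p\ge N/2$, and the quantum round complexity is $\Theta(d\sqrt{m/p})$. In this range a quantum computer can find each violated constraint faster, but asymptotically it gains nothing else over the algorithm of [17].

If $p\ge dm$ is polynomial in $dm$, then (L3), (U2) and [17] show that the round complexity is $\min\{d,n^2\}$ up to factors polylogarithmic in $dm$. Thus the problem is essentially sequential until the domain size reaches about $n$, and the number of rounds hardly grows after that. For $N$ much larger than $n/\log m$ we do not determine the quantum query complexity, since we have no upper bound that matches (L4).

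Let us compare these statements with earlier work. Example 7 in [17] gives a lower bound of $d$ evaluations, using one variable and one constraint. That example is an unstructured search, which takes one parallel round or $O(\sqrt d)$ quantum queries. It also leaves open whether $dm$ could be replaced by $Nm$. Such a saving of a factor $n$ is possible in two of the applications in [17], namely Horn formulae [7] and integer programs with two variables per inequality [3]. By (L1) it is impossible for general oracle constraints.

For least fixed points of monotone maps, Etessami et al. [8] give a lower bound of $\Omega(N)$ evaluations in dimension one. Lower bounds for finding an arbitrary fixed point apply as well. They include the randomized bound $\Omega(n)$ on the hypercube [5] and the recent bounds in [13,14]. However, in fixed dimension an arbitrary fixed point can be found with a number of evaluations polylogarithmic in $N$ (see [8]). We know of no earlier randomized or quantum bound of order $nN$ with both parameters growing.

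Our instances hide a random sequence that must be discovered in order. This idea appears in Karp et al. [12], in the $\Omega(n/\log n)$ round bound of Chakrabarty et al. [6] for submodular minimization, and in the quantum bound of Garg et al. [9] for convex optimization. Here the sequence must have length about $nN$, and the difficulty is to keep an algorithm from jumping ahead by raising all variables at once. We therefore leave a logarithmic number of secret variables behind on each level. A query that lifts half of all variables above that level almost surely lifts a secret one, and then every constraint is violated. The cardinality condition protects the secret variables against binary search; Svitkina and Fleischer [16] hide a set in a related way. Each level then uses up few variables, but costs the algorithm $\Omega(n)$ consecutive discoveries. The quantum analysis is a form of the adversary method [1,10], with subspaces that measure knowledge as in [2].

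*Organization of the note:* Section 2 proves Theorem 2. Section 3 constructs the hard instances, and Sections 4 and 5 derive Theorem 1 from them. Section 6 treats least fixed points.

## 2. Positive results

**Proof of (U1).** Split the constraints into $\lceil m/p\rceil$ batches of size at most $p$. If some constraint is violated at $x$, then the quantum search of Boyer et al. [4] over the batches finds one in an expected number $t=O(\sqrt{m/p})$ of rounds. Run Woeginger's algorithm with this search for at most $3dt$ rounds. Answer 'Infeasible' exactly if a variable has left $D$.

On a feasible instance this never happens [17, Lemma 4]. On an infeasible instance it happens after at most $d$ searches. By Markov's inequality, these finish in time with probability at least $2/3$. □

The algorithm for (U2) is shown in Fig. 1. It uses few rounds of queries, but it stores exponentially many points.

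```
1  Y := D^n
2  While Y is non-empty do
3      Y' := Y;  j := 0
4      While Y' is non-empty do
5          j := j+1;  y^j := coordinatewise minimum of Y'
6          For every i, pick x^{j,i} in Y' that agrees with y^j in coordinate i
7          Remove x^{j,1},...,x^{j,n} from Y'
8      In one round, evaluate all constraints at all points y^j
9      If some y^j is feasible, then output 'Feasible' and stop
10     For every j, pick a constraint c violated at y^j, and delete x^{j,i(c)} from Y
11 Output 'Infeasible'
```

Fig. 1. An algorithm with few rounds of queries.

**Proof of (U2).** The points $y^1\le y^2\le\cdots$ form a chain, so at most $d$ of them are distinct. Hence line 8 needs at most $dm$ queries.

A point $x=x^{j,i(c)}$ deleted in line 10 satisfies $x\ge y^j$, and therefore
$$f_c(x)\ge f_c(y^j)>y^j_{i(c)}=x_{i(c)}.$$
Thus only infeasible points are deleted, and the output is correct.

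Lines 4–7 partition $Y$ into groups of at most $n$ points, and line 10 deletes one point from each group. After $r\ge n^2\ln N$ rounds we have $|Y|\le N^n(1-1/n)^r<1$. □

## 3. Negative results: the hard instances

From now on $n\ge8$ and $m\ge n$. We fix the targets so that every index is the target of at least $\lfloor m/n\rfloor\ge m/(2n)$ constraints.

A *table* $V$ assigns a bit $V(c,x)$ to every query $(c,x)$, subject to
$$V(c,x)\le V(c,y)\qquad\text{whenever } x\le y \text{ and } x_{i(c)}=y_{i(c)}. \tag{1}$$
It defines the functions $f_c(x)=x_{i(c)}+V(c,x)$, where a value beyond the domain is read as $+\infty$.

**Lemma 3.** *These functions are monotone, and constraint $c$ is violated at $x$ if and only if $V(c,x)=1$.*

**Proof.** Let $x\le y$ and $i=i(c)$. If $x_i=y_i$, apply (1). Otherwise $f_c(x)\le x_i+1\le y_i\le f_c(y)$. The second claim is immediate. □

All our instances come from tables, so a query amounts to reading one bit. The next lemma combines several tables. For $w=1$ it simply enlarges the domain.

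**Lemma 4.** *Let $V_0,\dots,V_{w-1}$ be tables over $\{0,\dots,h\}$, where $w(h+1)\le N$. There is a table $W$ over $D$ that is feasible if and only if some $V_a$ is feasible. Every bit of $W$ is a constant or a prescribed bit of one of the $V_a$.*

**Proof.** Say that a value $v\in D$ lies in band $\lfloor v/(h+1)\rfloor$. Given $(c,x)$, let $a$ be the band of $x_{i(c)}$. If $a\ge w$, or if some coordinate of $x$ lies in a band above $a$, put $W(c,x)=1$. Otherwise put $W(c,x)=V_a(c,y)$, where $y_j=\max\{0,x_j-a(h+1)\}$.

Condition (1) is preserved. Since every index is a target, $x$ is feasible exactly if all its coordinates lie in one band $a<w$ and the shifted point $y$ is feasible for $V_a$. □

We turn to the main construction. Put $\ell=\lfloor n/8\rfloor$, and let $h,\kappa\ge1$ be integers with
$$(h-1)\kappa\le n/8. \tag{2}$$
The domain is $\{0,\dots,h\}$. Starting from $A_0=\{1,\dots,n\}$, we draw $h$ random lists, called *sweeps*.

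- For $0\le u\le h-2$, sweep $u$ is a uniformly random sequence of $|A_u|-\kappa$ distinct elements of $A_u$. Its entries form the set $A_{u+1}$. The $\kappa$ indices left behind form $K_u=A_u\setminus A_{u+1}$.
- Sweep $h-1$ is a uniformly random sequence of $\ell$ distinct elements of $A_{h-1}$.

By (2), every $A_u$ has at least $7n/8$ elements. In particular, every sweep has at least $\ell$ entries. We refer to the $t$th entry of sweep $u$ as *step* $(u,t)$. To each step we attach a constraint, chosen independently and uniformly among those whose target is that entry.

Start at the point $0$ and perform the steps in order, each time adding one to the listed coordinate. Step $(u,t)$ raises its coordinate from $u$ to $u+1$. Let $z^{u,t}$ be the point just before this step. We call $(h-1,\ell)$ the *last step* and put $x^*=z^{h-1,\ell}$.

For a point $x$ let $Z_u(x)=\{j:x_j>u\}$. Call $x$ *$u$-heavy* if $|Z_u(x)|\ge n/2$. We will use two facts.

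(F1) A $u$-heavy point is $v$-heavy for all $v\le u$.

(F2) A point $x\ge z^{u,t}$ is $v$-heavy for all $v<u$, because $A_u\subseteq Z_v(x)$.

For $u\le h-2$, a point $x$ *overshoots at $u$* if it is $u$-heavy and $Z_u(x)\cap K_u\ne\emptyset$. It overshoots at $h-1$ if it is $(h-1)$-heavy.

Finally, let $b$ be a bit. A step $(u,t)$ other than the last one *fires* on the query $(c,x)$ if $c$ is its attached constraint, $x\ge z^{u,t}$, and $x_{i(c)}=u$. The last step fires on $(c,x)$ if $c$ is its attached constraint, $x\ge x^*$, and $b=1$. We define
$$V(c,x)=1\iff x\text{ overshoots at some }u,\text{ or some step fires on }(c,x). \tag{3}$$

Each of these conditions persists when coordinates other than $x_{i(c)}$ are increased. Hence $V$ is a table. Given $b$ and the steps, it can be evaluated in polynomial time, as assumed in [17].

**Lemma 5.** *The table $V$ is feasible if and only if $b=0$.*

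**Proof.** Let $b=0$. For $u\le h-2$ we have $x^*_j=u$ for all $j\in K_u$. Also $|Z_{h-1}(x^*)|=\ell-1<n/2$. So $x^*$ overshoots nowhere. If $(u,t)$ is not the last step, then its coordinate has value at least $u+1$ in $x^*$. Hence no step fires at $x^*$, and $x^*$ is feasible.

Let $b=1$, and suppose that $x$ is feasible. Then $x\ge0=z^{0,1}$. Assume that $x\ge z^{u,t}$ for a step with entry $i$ that is not the last step. This step does not fire, so $x_i\ge u+1$, and $x$ also dominates the point after the step. By induction $x\ge x^*$. But then the last step fires, a contradiction. □

We now reveal the random choices in $S=h\ell$ stages. Let $s=u\ell+t<S$ with $0\le t<\ell$. The *history* $H_s$ records sweeps $0,\dots,u-1$ in full and the first $t$ steps of sweep $u$, all with their attached constraints. It does not contain $b$. The history $H_s$ determines the following guess for $V$:
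$$V^s(c,x)=1\iff \begin{array}{l}x\text{ overshoots at some }u'<u,\text{ or }x\text{ is }u\text{-heavy,}\\ \text{or a step recorded in }H_s\text{ fires on }(c,x).\end{array} \tag{4}$$

Put $\varepsilon=(3/4)^\kappa$ if $h\ge2$, and $\varepsilon=0$ if $h=1$. All our lower bounds rest on the following estimate.

**Lemma 6.** *Let $0\le r\le s<S$. For either value of $b$, every value of $H_r$, and every query $q=(c,x)$,*
$$\Pr[\,V(q)\ne V^s(q)\mid H_r\,]\ \le\ \frac{16}{m}\Big(\frac23\Big)^{s-r}+\varepsilon .$$

**Proof.** Write $r=v\ell+a$ and $s=u\ell+t$ with $0\le a,t<\ell$. Let $R$ be the set $A_v$ without the first $a$ entries of sweep $v$. Then $|R|\ge3n/4$. Given $H_r$, the rest of sweep $v$ is drawn uniformly from $R$ without repetition.

*Case 1: $x$ is $v$-heavy.* If $x$ overshoots at $v$, then $V(q)=V^s(q)=1$, both for $u=v$ and for $u>v$. For $v=h-1$ it always overshoots. For $v<h-1$, the set $K_v$ is a uniformly random $\kappa$-subset of $R$, and
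$$|Z_v(x)\cap R|\ge n/2-n/4\ge|R|/4.$$
So $x$ fails to overshoot at $v$ with probability at most $(3/4)^\kappa$.

*Case 2: $x$ is not $v$-heavy.* By (F1), $x$ is not heavy on any level from $v$ onwards. By (F2), no step of a sweep after $v$ fires on $q$. Comparing (3) and (4), we see that $V(q)\neq V^s(q)$ is only possible if $u=v$ and some step $(v,t')$ with $t'>t$ fires on $q$.

If step $(v,t')$ fires, then the first $t'-1$ entries of sweep $v$ lie in $Z_v(x)$. So we need only consider $t'-1<n/2$. Since $|Z_v(x)|<n/2\le\frac23|R|$, the entries $a+1,\dots,t'-1$ all lie in $Z_v(x)$ with probability at most $(2/3)^{t'-1-a}$.

Given these entries, entry $t'$ is uniform among at least $7n/8-n/2=3n/8$ indices. Its attached constraint therefore equals $c$ with probability at most $\frac{8}{3n}\cdot\frac{2n}{m}=\frac{16}{3m}$. The total probability is at most
$$\sum_{t'>t}\frac{16}{3m}\Big(\frac23\Big)^{t'-1-a}=\frac{16}{m}\Big(\frac23\Big)^{t-a},$$
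and $t-a=s-r$ because $u=v$. □

## 4. Negative results: quantum and parallel algorithms

A $p$-parallel quantum algorithm alternates input-independent unitary operators with the operator
$$O:\ |q_1,\dots,q_p\rangle|\beta_1,\dots,\beta_p\rangle\mapsto|q_1,\dots,q_p\rangle|\beta_1\oplus V(q_1),\dots,\beta_p\oplus V(q_p)\rangle ,$$
which leaves the workspace unchanged. As usual, all measurements are postponed to the end. The operator $O$ is unitary and self-adjoint.

**Lemma 7.** *Let $g\ge1$ be an integer, and put*
$$L=\lceil S/g\rceil,\qquad \delta_k=\min\Big\{1,\ \frac{16p}{m}\Big(\frac23\Big)^{gk}+p\varepsilon\Big\},\qquad \sigma=\sum_{k=1}^{L}k\sqrt{\delta_{k-1}} .$$
*Every $p$-parallel quantum algorithm that decides feasibility of the tables (3) needs at least $L/(400\sigma)$ rounds.*

**Proof.** Choose $b$ uniformly and independently of the sweeps. The state of the algorithm is then a random vector. Random vectors form a finite-dimensional Hilbert space, whose inner product is the expectation of the ordinary inner product. We write $\|\cdot\|$ for its norm and $|\cdot|$ for the ordinary length. The operator $O$ acts on this space outcome by outcome, and it remains unitary and self-adjoint.

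For $0\le s<L$ let $E_s$ be the conditional expectation given $H_{gs}$, and let $E_L$ be the identity. These are orthogonal projections onto an increasing chain of subspaces. Hence $\Delta_0=E_0$ and $\Delta_s=E_s-E_{s-1}$ $(1\le s\le L)$ are mutually orthogonal projections whose sum is the identity. Define
$$\Gamma=\sum_{s=0}^L s\Delta_s,\qquad \Phi(\psi)=\langle\psi,\Gamma\psi\rangle .$$
The initial state is not random, so initially $\Phi=0$. Input-independent unitaries commute with $\Gamma$ and do not change $\Phi$.

*The final value of $\Phi$.* Consider two outcomes that differ only in $b$, with final states $\psi^0$ and $\psi^1$. By Lemma 5, the correct answers differ. Projecting on the answer 'Infeasible' gives
$$|\psi^1-\psi^0|\ge\sqrt{2/3}-\sqrt{1/3}>1/5 .$$
The random vector $E_{L-1}\psi$ takes the same value on both outcomes. Its squared distances from $\psi^0$ and $\psi^1$ therefore average to at least $|\psi^1-\psi^0|^2/4\ge1/100$. Consequently the final state satisfies
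$$\Phi(\psi)\ge L\,\|\psi-E_{L-1}\psi\|^2\ge L/100. \tag{5}$$

*The effect of one round.* Let $0\le r<s\le L$, and let $\varphi$ lie in the range of $\Delta_r$. Let $O'$ be the query operator of $V^{g(s-1)}$. Then $O'\varphi$ is determined by $H_{g(s-1)}$, so $\Delta_sO'\varphi=0$.

Write $\varphi=\sum_Q|Q\rangle\varphi_Q$, where $Q$ ranges over the $p$-tuples of queries. Each $\varphi_Q$ is determined by $H_{gr}$. The operators $O$ and $O'$ preserve $Q$, and they agree on its component unless $V$ and $V^{g(s-1)}$ differ on a query in $Q$. By Lemma 6 and the union bound, this event has probability at most $\delta_{s-1-r}$ given $H_{gr}$. Hence
$$\|\Delta_sO\varphi\|^2\le\|(O-O')\varphi\|^2\le4\delta_{s-1-r}\sum_Q\mathbb E\,|\varphi_Q|^2=4\delta_{s-1-r}\|\varphi\|^2. \tag{6}$$

For $1\le k\le L$ put $B_k=\sum_{r=0}^{L-k}\Delta_{r+k}O\Delta_r$. The summands act on mutually orthogonal subspaces and have mutually orthogonal ranges. So (6) gives $\|B_k\|\le2\sqrt{\delta_{k-1}}$. Since $O$ is self-adjoint,
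$$\Gamma O-O\Gamma=\sum_{r,s}(s-r)\Delta_sO\Delta_r=\sum_{k=1}^Lk\,(B_k-B_k^*),$$
and this operator has norm at most $4\sigma$. Every state $\psi$ of the algorithm has norm one, and thus
$$\Phi(O\psi)-\Phi(\psi)=\langle O\psi,(\Gamma O-O\Gamma)\psi\rangle\le4\sigma .$$
Together with (5), this proves the lemma. □

**Proof of (L2)–(L4).** Choose
$$\kappa=\lceil25\log(pm)\rceil,\qquad h=\min\{N-1,\ 1+\lfloor n/(8\kappa)\rfloor\}.$$
Then (2) holds, $h=\Omega(M_p)$, and $S=h\ell=\Omega(nM_p)$. Since $(3/4)^{25}<2^{-10}$, we have $\varepsilon\le(pm)^{-10}$. Since also $L\le S\le m^2$, we get
$$\sum_{k=1}^Lk\sqrt{p\varepsilon}\le m^4\sqrt{p\varepsilon}\le1/m. \tag{7}$$
By Lemma 4 with $w=1$, a lower bound for the tables (3) holds up to a constant factor over the domain $D$.

*Proof of (L2):* Take $g=1$. By (7),
$$\sigma\le4\sqrt{p/m}\sum_{k\ge1}k\,(2/3)^{(k-1)/2}+1/m=O(\sqrt{p/m}).$$
Lemma 7 yields $\Omega(S\sqrt{m/p})$ rounds.

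*Proof of (L3):* Take $g=\lceil2\log(16p/m)\rceil$, so that $(16p/m)(2/3)^g\le1$. Then $\delta_0\le1$, and $\delta_k\le(2/3)^{k-1}+p\varepsilon$ for $k\ge1$. By (7) we have $\sigma=O(1)$. Lemma 7 yields $\Omega(S/g)=\Omega(S/\log(2p/m))$ rounds.

*Proof of (L4):* Take $p=1$. Feasibility of the tables (3) is a partial Boolean function $G$ of their bits. We have just shown that its bounded-error quantum query complexity is $\mathrm Q(G)=\Omega(nh\sqrt m)$.

For every partial Boolean function $G$, the disjunction of $w$ copies on separate inputs has quantum query complexity $\Omega(\sqrt w\,\mathrm Q(G))$. This is the composition theorem for the general adversary bound [10], combined with the tightness of that bound [15]. Apply Lemma 4 with $w=\lfloor N/(h+1)\rfloor\ge N/(4h)$. The resulting lower bound is $\Omega(n\sqrt{Nhm})=\Omega(n\sqrt{NM_1m})$. □

## 5. Negative results: randomized algorithms

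In this section we use the construction with $h=1$. Then the domain is $\{0,1\}$, $S=\ell$, and $\varepsilon=0$. Let $H_\ell$ record the whole sweep with its attached constraints, and let $V^\ell$ be the table (3) with $b=1$. By (3) and (4),
$$V^0\le V^1\le\dots\le V^{\ell}, \tag{8}$$
and the table with $b=0$ is $V^{\ell-1}$. Call a query *decisive* if $V^{\ell-1}$ and $V^\ell$ differ on it.

**Lemma 8.** *A deterministic algorithm that makes at most $\ell m/2400$ queries to $V^\ell$ asks a decisive query with probability less than $1/6$.*

**Proof.** We may assume that it makes exactly $T\le\ell m/2400$ queries. Define the *rank* of a query $q$ as the least $s$ with $V^s(q)=V^\ell(q)$. The decisive queries are those of rank $\ell$.

Fix a sequence $0=r_0\le r_1\le\dots\le r_T=\ell$. We bound the probability that, for every $j$, the largest rank among the first $j$ queries equals $r_j$. Simulate the algorithm, answering its $j$th query $q_j$ from $V^{r_j}$. Then $q_j$ is determined by $H_{r_{j-1}}$.

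If the fixed sequence occurs, then by (8) the simulation agrees with the true run. Moreover, whenever $k_j=r_j-r_{j-1}$ is positive, we then have
$$V^{r_j-1}(q_j)=0\quad\text{and}\quad V^{r_j}(q_j)=1. \tag{9}$$
In the simulation, event (9) is determined by $H_{r_j}$. By (8) and Lemma 6, its probability given $H_{r_{j-1}}$ is at most $(16/m)(2/3)^{k_j-1}$. By successive conditioning, the fixed sequence has probability at most
$$\prod_{j:\,k_j>0}\frac{16}{m}\Big(\frac23\Big)^{k_j-1}=\Big(\frac45\Big)^{\ell}\prod_{j:\,k_j>0}\frac{20}{m}\Big(\frac56\Big)^{k_j-1},$$
where we used $\sum_jk_j=\ell$.

We sum the right-hand side over all non-zero vectors $(k_1,\dots,k_T)$ of non-negative integers. This bounds the probability of a decisive query by
$$\Big(\frac45\Big)^\ell\Big(\Big(1+\frac{120}m\Big)^T-1\Big)\le\Big(\frac45\Big)^\ell\big(e^{\ell/20}-1\big)\le\frac{\ell}{20}\,e^{-\ell/6}<\frac16 .\qquad\square$$

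**Proof of (L1).** Draw $w=\lfloor N/2\rfloor$ independent copies of $V^\ell$ and combine them by Lemma 4. The resulting instance is infeasible, and it becomes feasible if $b$ is changed to $0$ in any one copy.

Run a randomized algorithm with at most $T$ queries on this instance. Changing $b$ in a copy affects the run only if the run asks a decisive query to that copy. Hence each copy receives a decisive query with probability at least $1/3$.

Some copy receives at most $T/w$ queries in expectation. By Markov's inequality, it receives more than $6T/w$ queries with probability at most $1/6$. So, with probability at least $1/6$, one of its first $\lfloor 6T/w\rfloor$ queries is decisive. We can fix the other copies and the random choices of the algorithm so that this remains true. Lemma 8 now gives $6T/w>\ell m/2400$, that is, $T=\Omega(Nnm)$. This completes the proof of Theorem 1. □

## 6. Application: least fixed points

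Every monotone map $F:\{0,\dots,N\}^n\to\{0,\dots,N\}^n$ has a least fixed point. The iteration $0,F(0),F(F(0)),\dots$ finds it with at most $nN+1$ evaluations, where one evaluation returns the entire vector $F(x)$.

**Corollary 9.** *Let $n\ge8$ and $N\ge2$. Computing the least fixed point of $F$ takes*

(a) *$\Theta(nN)$ evaluations for randomized algorithms;*

(b) *$\Theta(nN)$ evaluations for quantum algorithms, if $N\le n/\log n$;*

(c) *$\Omega\big(n\min\{N,n/\log P\}/\log P\big)$ rounds for quantum algorithms with $P\ge n$ evaluations per round.*

**Proof.** Take a table over $D$ with $m=n$, where constraint $i$ has target $i$. For $x\in D^n$ put $F_i(x)=x_i+V(i,x)$. If some coordinate of $x$ equals $N$, put $F(x)=(N,\dots,N)$.

By Lemma 3, this map is monotone. Its fixed points are $(N,\dots,N)$ and the feasible solutions of the table. Hence its least fixed point tells whether the table is feasible.

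A classical evaluation of $F$ takes $n$ queries to the table. A round of $P$ quantum evaluations, for any $P\ge1$, takes $O(1)$ rounds of $Pn$ queries. All lower bounds in Theorem 1 were proved for tables. Therefore (a) follows from (L1), (b) from (L2) with $p=n$, and (c) from (L3) with $p=Pn$. □
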